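# Minimax Prediction-Set Length under Two-Sample Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds on split conformal interval length under Huber contamination add a training term to a calibration term. However, their sharpness is known only within the split architecture, on a location submodel whose oracle interval is not the shortest. In this paper, we let a procedure use two contaminated samples in any way that preserves distribution-free coverage of the clean law. Over Hölder densities satisfying a margin condition, we determine the minimax excess length up to constant factors, for all sample sizes and all contamination levels up to $1/2$. The rate is not additive: it contains the product of one sample's contamination level, a negative power of the other sample's size, and a necessary logarithm. We further determine the best rate for procedures that learn their score from only one sample, and show that it can be polynomially slower. Both results extend to the absolute length deviation.

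## 1 Introduction

A prediction set is useful when it is both reliable and short. Conformal prediction provides reliability without distributional assumptions (Vovk et al., 2005). Its split version learns a score from one sample and a threshold from another. For exchangeable data, the resulting set satisfies
$$\mathbb P\big(Y_{\rm new}\in \widehat C(X_{\rm new})\big)\ge 1-\alpha .$$

The available samples often differ in quality. Zhang, Zhang and He (2026) study training and calibration samples of sizes $n_1,n_2$ with Huber contamination levels $\delta_1,\delta_2$. For replacement-stable learners, they bound the deviation of the interval length from its clean population value by a clean estimation error plus a term of order
$$(\delta_1+n_1^{-1/2})+(\delta_2+n_2^{-1/2}).$$

Their matching lower bound has two restrictions. It applies only to absolute-residual split conformal prediction. It also assumes that the population length changes to first order when the center moves, which means that the oracle interval could be shortened. They leave procedures that optimize length as future work.

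We determine what can be achieved when both restrictions are removed. Our benchmark is the shortest set with the target coverage, and we allow every procedure that has distribution-free clean coverage. Our contributions are the following.

- **The minimax rate over all valid procedures.** Label the samples so that $\delta_1\ge\delta_2$. With $d$ covariates and Hölder smoothness $\beta\ge1$, the minimax expected excess length has order
$$
(n_1+n_2)^{-\frac{2\beta}{2\beta+d+1}}
+\min\Big\{\delta_1^{\frac{2\beta+d}{\beta+d+1}},\ \delta_1\Big(\frac{\Lambda}{n_2}\Big)^{\frac{\beta-1}{2\beta+d+1}},\ n_2^{-\frac{2\beta}{2\beta+d+1}}\Big\}
+\min_{j}\Big(\delta_j+\frac1{n_j}\Big),
$$
where $\Lambda$ is an explicit logarithm. An explicit procedure attains this rate. For the absolute length deviation, $1/n_j$ is replaced by $n_j^{-1/2}$.

- **The price of keeping the stages separate.** If the score is learned from sample $j$ alone, the optimal cost of its contamination is $\delta_j^{(2\beta+d)/(\beta+d+1)}$. A linear training term is therefore unavoidable for $\beta=1$ and improvable for every $\beta>1$. In the latter case, all such procedures can be polynomially suboptimal, whichever sample, score and threshold they use.

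- **A calibration lower bound at every distribution.** The last term of the rate is incurred at every distribution in the class. This holds even if the procedure is tailored to that distribution and the data happen to be clean.

## 2 Related Work

**Conformal prediction and efficiency analysis.** Density-based conformal sets were studied by Lei et al. (2013) and Lei and Wasserman (2014). Our first term is the clean-data rate familiar from plug-in classification and level-set estimation (Audibert and Tsybakov, 2007; Rigollet and Vert, 2009), whose use of pointwise concentration we follow. Ohn (2026) obtains it up to logarithms for conditional highest-density sets. Identity (1) below is the marginal form of his volume decomposition. Lemma 4.3 is an analogue of his Proposition 3.3 that does not require sup-norm accuracy.

**Conformal prediction under contamination.** Barber et al. (2023) give the nominal level $\alpha(1-\delta)$, which we use for calibration. Clarkson et al. (2024) and Wang (2026) analyze split conformal prediction and trimming with contaminated calibration data. The closest work is Zhang, Zhang and He (2026), from which we take the two-sample model. Our benchmark and distribution class differ from theirs, so our upper bounds do not conflict with their lower bound.

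**Nonparametric estimation from unreliable samples.** For a single sample, smoothness-dependent powers of the contamination level appear in Liu and Gao (2017), Uppal et al. (2020) and Zhao and Wan (2023). Making different clean laws produce the same mixture is a standard lower-bound device (Chen et al., 2018). Charikar et al. (2017) and Chaudhuri et al. (2025) combine data of different reliability in finite-dimensional problems.

The closest precedent for our product term is Cai and Pu (2024), who study regression with a source function within $L^1$ distance $\epsilon$ of the target. Their risk contains $\epsilon n^{-\beta/(2\beta+d)}$, with a factor $\log^8 n$ between the upper and lower bounds. Their estimator clips one estimate to a band around another, and we repeat this step across resolutions. In our problem both samples may contain arbitrary outliers, the loss is set length under a coverage constraint, and there is no logarithmic gap. The logarithm in our rate comes from the unknown positions of sparse perturbations, as in Donoho and Johnstone (1994).

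## 3 Preliminaries and Setups

### 3.1 Prediction Sets and the Clean Oracle

Let $\mathcal X=[0,1]^d$ with $d\ge1$, let $\mathcal Y=[0,1]$, and put $D=d+1$. Fix $\alpha\in(0,1/2)$ and $\beta\ge1$. We identify a prediction set with a Borel subset $C\subset\mathcal X\times\mathcal Y$.

For a clean law $P_0$ with covariate marginal $P_{0,X}$, let $\nu=P_{0,X}\otimes\operatorname{Leb}$. Then $P_0(C)$ is the coverage of $C$, and $\nu(C)$ is its average length.

**Assumption 3.1 (Smoothness).** The law $P_0$ has a density $p$ whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $B$. Those of the highest order are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $B$. The marginal density satisfies $p_X\ge1/B$.

Write $f=p/p_X\le B^2$ for the conditional density, so that $dP_0=f\,d\nu$.

**Assumption 3.2 (Margin).** There is a level $t_\star$ with $P_0(f<t_\star)=\alpha$ such that

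- (a) $\operatorname{Leb}\{y:|f(x,y)-t_\star|\le s\}\le Bs$ for all $x$ and all $s>0$;
- (b) $P_0(t_\star-s\le f<t_\star)$ and $P_0(t_\star\le f\le t_\star+s)$ are at least $s/B$ for $0<s\le1/B$.

Part (b) plays the role of a local lower bound on the score density. Let $\mathcal P$ be the class of laws satisfying both assumptions, where $B$ is fixed and exceeds a constant depending on $\alpha,\beta,d$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha,\beta,d,B$.

The oracle is $C_\star=\{f\ge t_\star\}$. Note that $\alpha\le t_\star\le B^2$. Integrating $(\mathbf 1_C-\mathbf 1_{C_\star})(t_\star-f)$ against $\nu$ gives
$$
t_\star\big(\nu(C)-\nu(C_\star)\big)
=\underbrace{P_0(C)-(1-\alpha)}_{\xi(C):\ \text{coverage error}}
+\underbrace{\int_{C\triangle C_\star}|f-t_\star|\,d\nu}_{H(C):\ \text{shape error}} . \tag{1}
$$
Hence $C_\star$ is the shortest set with coverage at least $1-\alpha$.

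### 3.2 Contamination and the Minimax Criteria

We observe independent samples
$$\mathcal D_j\sim P_j^{n_j},\qquad P_j=(1-\delta_j)P_0+\delta_jQ_j,\qquad j=1,2 .$$
Here $n_j\ge2$, the laws $Q_j$ are arbitrary, and the levels $\delta_j$ are known. The samples have no preassigned roles, so we label them such that $0\le\delta_2\le\delta_1\le1/2$.

**Definition 3.1 (Validity).** A measurable, possibly randomized procedure $\widehat C(\mathcal D_1,\mathcal D_2)$ is *valid* if $\mathbb E P_0(\widehat C)\ge1-\alpha$ for all laws $P_0,Q_1,Q_2$ on $\mathcal X\times\mathcal Y$.

The minimax excess length and the minimax absolute deviation are
$$
\mathfrak E=\inf_{\widehat C\text{ valid}}\ \sup_{P_0\in\mathcal P,\,Q_1,Q_2}\mathbb E\big[\nu(\widehat C)-\nu(C_\star)\big],
\qquad
\mathfrak A=\inf_{\widehat C\text{ valid}}\ \sup_{P_0\in\mathcal P,\,Q_1,Q_2}\mathbb E\big|\nu(\widehat C)-\nu(C_\star)\big| .
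$$

**Definition 3.2 (Single-source procedures).** A procedure has *source* $j$ if $\widehat C=\{R\le\widehat q\}$, where the real-valued score $R$ depends only on $\mathcal D_j$ and independent randomness. The threshold $\widehat q\in[-\infty,\infty]$ may depend on all the data.

We write $\mathfrak E^{(j)}$ and $\mathfrak A^{(j)}$ for the two criteria restricted to valid procedures with source $j$. Split conformal prediction trained on $\mathcal D_j$ has source $j$ for every choice of score, including absolute, adaptive and quantile-regression scores.

To state the rates, define
$$
S(n)=n^{-\frac{2\beta}{2\beta+D}},\qquad
\theta=\frac{2\beta+d}{\beta+D},\qquad
\kappa=\frac{\beta-1}{2\beta+D},\qquad
\Lambda=\log\Big(e+\delta_1^{-1}n_2^{-\frac{\beta+1}{2\beta+D}}\Big),
$$
$$
\Gamma=\min\big\{\delta_1^\theta,\ \delta_1(\Lambda/n_2)^\kappa,\ S(n_2)\big\},\qquad
b=\min_j(\delta_j+n_j^{-1}),\qquad b'=\min_j(\delta_j+n_j^{-1/2}).
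$$
We set $\Gamma=0$ if $\delta_1=0$. The associated spatial scales are
$$
\sigma_j=n_j^{-1/(2\beta+D)},\qquad \tau_j=\delta_j^{1/(\beta+D)},\qquad h_\circ=(\Lambda/n_2)^{1/(2\beta+D)}\ge\sigma_2 .
$$
In these terms, the three entries of $\Gamma$ are $\delta_1\tau_1^{\beta-1}$, $\delta_1h_\circ^{\beta-1}$ and $\sigma_2^{2\beta}$.

## 4 Minimax Analysis under Contamination

### 4.1 A Finite-Sample Upper Bound

We divide each $\mathcal D_j$ into a training part of size $m_j=\lceil n_j/2\rceil$ and a held-out part. The score is learned from the training parts and calibrated on one of the held-out parts.

#### 4.1.1 Training-Side Error

Put $h_k=2^{-k}$ and $a_k=h_k^\beta$. Partition $[0,1]^D$ into dyadic cubes of side $h_k$. Let $\Pi_k(z,z')$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree less than $\beta$ on each cube. From the training points $Z_{j,i}$, define
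$$
\widehat p_{j,k}(z)=\frac{1}{(1-\delta_j)m_j}\sum_{i=1}^{m_j}\Pi_k(z,Z_{j,i}),\qquad
\widehat f_{j,k}(x,y)=\frac{\widehat p_{j,k}(x,y)}{\max\{\int_0^1\widehat p_{j,k}(x,y')\,dy',\ 1/B\}} .
$$

A *schedule* consists of a depth $K\ge0$ and a sample index $j(k)$ for each level $k=1,\dots,K$. Starting from $\widetilde f_0=0$, we refine the estimate by clipped updates:
$$
\widetilde f_k(z)=\operatorname{Proj}_{[\widetilde f_{k-1}(z)-Aa_{k-1},\ \widetilde f_{k-1}(z)+Aa_{k-1}]}\widehat f_{j(k),k}(z).
$$
The constant $A$ is fixed in Appendix A.1. The final estimate is
$$\widehat f(x,y)=\operatorname{Proj}_{[0,B^2]}\widetilde f_K(x,y)+a_KUy,$$
where an independent $U\sim\operatorname{Unif}[0,1]$ breaks ties.

Only errors comparable to the distance from the oracle level affect the prediction set. We therefore measure the training error by
$$
W=\int|\widehat f-f|\,\mathbf 1\big\{|f-t_\star|\le2|\widehat f-f|\big\}\,d\nu .
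$$

**Lemma 4.1 (Error of a schedule).** Let $\bar h_j$ be the largest $h_k<\tau_j$ with $j(k)=j$. Uniformly over $P_0\in\mathcal P$ and $Q_1,Q_2$,
$$
\mathbb EW\lesssim h_K^{2\beta}+\sum_{k=1}^Kh_k^{2\beta}\exp\big(-2n_{j(k)}h_k^{2\beta+D}\big)+\sum_{j=1}^2\delta_j\bar h_j^{\,\beta-1}.
$$
A term of the last sum is omitted if $\bar h_j$ does not exist.

**Corollary 4.1 (Choice of schedule).** For each $j$, some schedule using only sample $j$ has $\mathbb EW\lesssim S(n_j)+\delta_j^\theta$. Moreover, some schedule has
$$\mathbb EW\lesssim S(n_1+n_2)+\Gamma+\delta_2 .$$

When the product term is active, the second schedule alternates between the samples. It uses the larger sample above scale $\tau_1$, where contamination is too small to matter. It uses the cleaner sample between $h_\circ$ and $\tau_1$. Below $h_\circ$ it returns to the larger sample, whose outliers are now limited by the clipping.

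#### 4.1.2 Calibration-Side Error

Take the $m=\lfloor n_i/2\rfloor$ held-out points of sample $i$, and put $r=\lfloor\alpha(1-\delta_i)(m+1)\rfloor$. Let $\widehat t$ be the $r$-th smallest value of $\widehat f$ at these points, with $\widehat t=0$ if $r=0$. We output
$$\widehat C=\{\widehat f\ge\widehat t\}. \tag{2}$$
This is the conformal set for the score $-\widehat f$ at nominal level $\alpha(1-\delta_i)$.

**Lemma 4.2 (Coverage error).** Procedure (2) is valid. For $P_0\in\mathcal P$, its coverage error $\xi=\xi(\widehat C)$ satisfies
$$\mathbb E\xi+\mathbb E\xi^2\lesssim\delta_i+n_i^{-1},\qquad \mathbb E|\xi|\lesssim\delta_i+n_i^{-1/2}.$$

#### 4.1.3 Joint Length Bound

**Lemma 4.3 (Shape error at an arbitrary threshold).** For $P_0\in\mathcal P$ and any $t\in[0,B^2+1]$, the set $C=\{\widehat f\ge t\}$ satisfies $H(C)\lesssim W+\xi(C)^2$.

Substituting Lemmas 4.2 and 4.3 into (1) gives the upper bound.

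**Theorem 4.1 (Length under joint contamination).** For any schedule and either calibration index $i$, procedure (2) is valid. Uniformly over $P_0\in\mathcal P$ and $Q_1,Q_2$,
$$
\mathbb E\big[\nu(\widehat C)-\nu(C_\star)\big]\lesssim\mathbb EW+\delta_i+n_i^{-1},\qquad
\mathbb E\big|\nu(\widehat C)-\nu(C_\star)\big|\lesssim\mathbb EW+\delta_i+n_i^{-1/2}.
$$

### 4.2 A Joint Minimax Lower Bound

#### 4.2.1 Training-Side Difficulty

The construction places dips of width $h$ and depth of order $h^\beta$ along the boundary of the oracle. Contamination fills one dip with mass of order $h^{\beta+D}$, while missing that dip costs length of order $h^{2\beta+d}$. A budget $\delta_1$ can therefore cause excess length $\delta_1h^{\beta-1}$, provided that the other sample cannot locate the dips.

**Proposition 4.1 (Hidden dips).** There is a constant $c_0\in(0,1/4]$ with the following property. Let $h\le c_0$ be a power of two, and let $M\ge4$ and $N\ge1$ be integers with $MN\le h^{-d}$. Call sample $j$ *blind* if
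$$Nh^{\beta+D}\le\delta_j\qquad\text{or}\qquad n_jh^{2\beta+D}\le\log M .$$
If sample $j$ is blind, then $\mathfrak E^{(j)}\gtrsim Nh^{2\beta+d}$. If both samples are blind, then $\mathfrak E\gtrsim Nh^{2\beta+d}$.

The product term arises when the two samples are blind for different reasons.

#### 4.2.2 Calibration-Side Difficulty

**Proposition 4.2 (Cost of validity at every distribution).** Let $\widehat C$ be any valid procedure and $P_0$ any member of $\mathcal P$. With $Q_1=Q_2=P_0$,
$$\mathbb E\big[\nu(\widehat C)-\nu(C_\star)\big]\gtrsim b .$$
In addition, $\mathfrak A\gtrsim b'$.

#### 4.2.3 Matching Rates

**Theorem 4.2 (Minimax rates).** For all $n_1,n_2\ge2$ and $0\le\delta_2\le\delta_1\le1/2$,
$$
\mathfrak E\asymp S(n_1+n_2)+\Gamma+b,\qquad \mathfrak A\asymp S(n_1+n_2)+\Gamma+b' .
$$
For single-source procedures and $j=1,2$,
$$
\mathfrak E^{(j)}\asymp S(n_j)+\delta_j^\theta+b,\qquad \mathfrak A^{(j)}\asymp S(n_j)+\delta_j^\theta+b' .
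$$
Each rate is attained by a procedure of the form (2).

## 5 Examples

### 5.1 The Price of Separate Stages

Take $\beta=2$ and $d=5$. Suppose that we have $n_2=n$ clean observations and $n_1=n^2$ observations contaminated at level $\delta_1=n^{-1/3}$. Then $\Lambda\asymp\log n$, and Theorem 4.2 gives the following rates under both criteria.

| Score learned from | Minimax rate |
|---|---|
| the contaminated sample | $n^{-3/8}$ |
| the clean sample | $n^{-2/5}$ |
| both samples | $n^{-13/30}(\log n)^{1/10}$ |

A polynomial gap in excess length occurs for every $\beta>1$ and $d\ge1$. Let $\delta_2=0$, take $n_1$ sufficiently large, and choose $\delta_1^\theta=S(n_2)=\varepsilon\to0$. Then
$$
\mathfrak E^{(1)}\asymp\mathfrak E^{(2)}\asymp\varepsilon,\qquad
\mathfrak E\asymp\varepsilon^{\,1+\frac{(\beta-1)d}{2\beta(2\beta+d)}}\log^\kappa(1/\varepsilon).
$$
The exponent approaches $3/2$ as $d\to\infty$ and then $\beta\to\infty$.

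The gain requires samples of different quality. If $\delta_1=\delta_2=\delta$, then $\mathfrak E\asymp S(n_1+n_2)+\delta$, and learning the score from the larger sample suffices.

### 5.2 The Value of Clean Observations

Let $\beta>1$, let $\delta_1=\delta$ be small, and let $\delta_2=0$ and $n_1\to\infty$. Write $n=n_2$, and set
$$n^\dagger=\delta^{-\frac{2\beta+D}{\beta+D}}\log(1/\delta),\qquad n^\ddagger=\delta^{-\frac{2\beta+D}{\beta+1}} .$$
The first two entries of $\Gamma$ are comparable at $n^\dagger$, and the last two at $n^\ddagger$. The minimax excess length passes through five regimes.

| Number of clean observations | Order of $\mathfrak E$ | Role of the clean sample |
|---|---|---|
| $n\le\delta^{-1}$ | $\delta$ | does not improve the rate |
| $\delta^{-1}\le n\le\delta^{-\theta}$ | $1/n$ | sets the threshold |
| $\delta^{-\theta}\le n\le n^\dagger$ | $\delta^\theta$ | gives no further gain |
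| $n^\dagger\le n\le n^\ddagger$ | $\delta(\Lambda/n)^\kappa$ | corrects the score |
| $n\ge n^\ddagger$ | $S(n)$ | suffices alone |

## 6 Conclusion and Future Work

We determined the minimax length of valid prediction sets built from two Huber-contaminated samples. Up to constants, the better sample alone determines the cost of calibration. In learning the score, the two samples interact, and assigning one sample to each stage can lose a polynomial factor.

Our length guarantees assume bounded responses and known $\beta,B,\delta_1,\delta_2$, although coverage requires only the contamination level of the calibration sample. The sets in (2) need not be intervals. Adaptation to unknown smoothness and training contamination, and the sharp constants, are left for future work.

## References

- J.-Y. Audibert and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.
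- R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani (2023). Conformal prediction beyond exchangeability. *Annals of Statistics* 51.
- T. T. Cai and H. Pu (2024). Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
- D. G. Chapman and H. Robbins (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics* 22.
- M. Charikar, J. Steinhardt and G. Valiant (2017). Learning from untrusted data. *STOC*.
- S. Chaudhuri, J. Li and T. A. Courtade (2025). Robust estimation under heterogeneous corruption rates. arXiv:2508.15051.
- M. Chen, C. Gao and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* 46.
- J. Clarkson, W. Xu, M. Cucuringu and G. Reinert (2024). Split conformal prediction under data contamination. *COPA*.
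- D. L. Donoho and I. M. Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99.
- J. Lei, J. Robins and L. Wasserman (2013). Distribution-free prediction sets. *JASA* 108.
- J. Lei and L. Wasserman (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B* 76.
- H. Liu and C. Gao (2017). Density estimation with contaminated data: Minimax rates and theory of adaptation. arXiv:1712.07801.
- I. Ohn (2026). Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909.
- P. Rigollet and R. Vert (2009). Optimal rates for plug-in estimators of density level sets. *Bernoulli* 15.
- A. Uppal, S. Singh and B. Póczos (2020). Robust density estimation under Besov IPM losses. arXiv:2004.08597.
- V. Vovk, A. Gammerman and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
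- C. Wang (2026). When does trimming help conformal prediction? A retained-law diagnostic under calibration contamination. arXiv:2605.06204.
- X. Zhang, B. Zhang and L. He (2026). Split conformal interval length under Huber contamination. arXiv:2610.15458.
- P. Zhao and Z. Wan (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Call a dyadic cube $I\subset\mathcal X$ of side $h_k$ *spoiled* if
$$\delta_{j(k)}Q_{j(k)}(I\times\mathcal Y)>h_k^{\beta+D}.$$
This property is deterministic. Say that level $k$ *fails* at $z$ if $|\widehat f_{j(k),k}(z)-f(z)|>Aa_k$.

**Step 1: a single level.** We show that, for a sufficiently large constant $A\ge B^2$,
$$
\mathbb P\big(\text{level }k\text{ fails at }(x,y)\big)\le4\exp\big(-2n_{j(k)}h_k^{2\beta+D}\big) \tag{3}
$$
whenever the level-$k$ cube $I$ containing $x$ is not spoiled. Write $j=j(k)$.

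By scaling, $|\Pi_k(z,z')|\lesssim h_k^{-D}$, and the kernel vanishes unless $z$ and $z'$ share a cube. The projection is therefore bounded on $L^\infty$, uniformly in $k$. It reproduces the Taylor polynomials of $p$, so $\|\Pi_kp-p\|_\infty\lesssim a_k$.

Both $\widehat p_{j,k}(x,y)$ and $\widehat p_X(x):=\int\widehat p_{j,k}(x,y')\,dy'$ are averages of $m_j$ independent variables of the form $\varphi(Z_{j,i})/(1-\delta_j)$. In both cases:

- $\varphi$ is supported in $I\times\mathcal Y$;
- $\|\varphi\|_\infty\lesssim h_k^{-D}$ and $\int|\varphi|\lesssim1$;
- $\int\varphi p$ is within $O(a_k)$ of the target, $p(x,y)$ or $p_X(x)$.

Since $I$ is not spoiled, $\delta_j\int|\varphi|\,dQ_j\lesssim a_k$. Each average thus has bias $O(a_k)$, and
$$\int\varphi^2dP_j\le\|\varphi\|_\infty\int|\varphi|\,dP_j\lesssim h_k^{-D}.$$
As $a_k\le1$, Bernstein's inequality shows that, for $A'\ge1$, each average deviates from its mean by more than $A'a_k$ with probability at most $2\exp(-cA'n_jh_k^{2\beta+D})$. Choose $A'$ with $cA'\ge2$. Then (3) follows from
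$$|\widehat f_{j,k}-f|\le B|\widehat p_{j,k}-p|+B^3|\widehat p_X-p_X| .$$

**Step 2: the first failure controls the error.** Let $k^*(z)$ be the first level that fails at $z$, or $K+1$ if none fails. We claim that $|\widetilde f_k(z)-f(z)|\le Aa_k$ for $k<k^*(z)$.

This holds at $k=0$ because $A\ge B^2$. If it holds at $k-1$, then the clipping interval at level $k$ contains $f(z)$. Projection onto that interval cannot increase the distance to $f(z)$, which proves the claim.

The remaining updates move the estimate by at most $\sum_{k\ge k^*}Aa_{k-1}\le2Aa_{k^*-1}$. Including the final projection and the tie-breaking term, we obtain
$$|\widehat f(z)-f(z)|\le A_1a_{k^*(z)},\qquad A_1=2^{\beta+2}A .$$

Define $w_k(z)=A_1a_k\mathbf 1\{|f(z)-t_\star|\le2A_1a_k\}$. These functions decrease in $k$, and the integrand of $W$ is at most $w_{k^*(z)}(z)$. Assumption 3.2(a) gives $\int w_k(x,y)\,dy\lesssim a_k^2$ for every $x$.

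Let $k^\circ(x)$ be the first level at which the cube containing $x$ is spoiled, or $K+1$ if there is none. Then
$$
w_{k^*(z)}(z)\le w_{k^\circ(x)}(z)+\sum_{1\le k<k^\circ(x)}w_k(z)\,\mathbf 1\{\text{level }k\text{ fails at }z\}.
$$
Using (3) and $p_X\le B$, we get
$$
\mathbb EW\lesssim\int_{\mathcal X}a_{k^\circ(x)}^2\,dx+\sum_{k=1}^Ka_k^2\exp\big(-2n_{j(k)}h_k^{2\beta+D}\big).
$$

**Step 3: summing over spoiled cubes.** The set $\{k^\circ=K+1\}$ contributes at most $h_K^{2\beta}$ to the integral. For $k\le K$, the set $\{k^\circ=k\}$ is a union of spoiled level-$k$ cubes. All these cubes are disjoint, including those from different levels.

Consider one such cube $I$, at a level with $j(k)=j$. Since it is spoiled, $h_k<\tau_j$, and hence $h_k\le\bar h_j$. Its contribution is
$$h_k^{2\beta+d}=h_k^{\beta-1}h_k^{\beta+D}\le\bar h_j^{\,\beta-1}\delta_jQ_j(I\times\mathcal Y).$$
By disjointness, these contributions sum to at most $\sum_j\delta_j\bar h_j^{\,\beta-1}$. ∎

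### A.2 Proof of Corollary 4.1

For any $h\ge\sigma_j$,
$$
\sum_{k:\,h_k\ge h}h_k^{2\beta}\exp\big(-2n_jh_k^{2\beta+D}\big)\lesssim h^{2\beta}\exp\big(-2n_jh^{2\beta+D}\big). \tag{4}
$$
Indeed, $n_jh^{2\beta+D}\ge1$. With $\rho=h_k/h\ge1$, the ratio of a summand to the right side is therefore at most $\rho^{2\beta}\exp(2-2\rho^{2\beta+D})$. The values of $\rho$ form a geometric sequence, so these ratios have a bounded sum.

For the single-sample schedule, let $K$ be the largest integer with $h_K\ge\sigma_j$. Lemma 4.1 and (4) give
$$\mathbb EW\lesssim\sigma_j^{2\beta}+\delta_j\tau_j^{\beta-1}=S(n_j)+\delta_j^\theta .$$

For the second assertion, there are three cases.

1. If $n_2\ge n_1$ or $\Gamma=S(n_2)$, use sample 2 alone. This suffices because $\theta\ge1$.
2. Otherwise, if $\Gamma=\delta_1^\theta$, use sample 1 alone. This suffices because $S(n_1)\asymp S(n_1+n_2)$.
3. In the remaining case, $n_1>n_2$, $\delta_1>0$ and $\Gamma=\delta_1h_\circ^{\beta-1}$. Take the depth used for sample 1. Set $j(k)=2$ when $h_\circ\le h_k<\tau_1$, and $j(k)=1$ otherwise.

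In the third case, $\bar h_1<h_\circ$ whenever $\bar h_1$ exists, so the contamination terms in Lemma 4.1 are at most $\Gamma+\delta_2$. The depth term and the exponential terms of sample 1 are $O(S(n_1))$. By (4), the exponential terms of sample 2 are bounded by a constant times
$$
h_\circ^{2\beta}e^{-2\Lambda}
=h_\circ^{\beta-1}\cdot\sigma_2^{\beta+1}e^{-\Lambda}\cdot\Lambda^{\frac{\beta+1}{2\beta+D}}e^{-\Lambda}
\le h_\circ^{\beta-1}\delta_1=\Gamma .
$$
Here we used $e^\Lambda\ge\sigma_2^{\beta+1}/\delta_1$ and $\Lambda\ge1$. ∎

### A.3 Proof of Lemma 4.2

Condition on $\widehat f$. By exchangeability, a new point from $P_i$ falls outside $\widehat C$ with probability at most $r/(m+1)\le\alpha(1-\delta_i)$. Since $P_0\le P_i/(1-\delta_i)$, the procedure is valid.

Now let $P_0\in\mathcal P$. Two independent clean points have different responses almost surely, so their values of $\widehat f$ tie for at most one value of $U$. By Fubini's theorem, $G(t)=P_0(\widehat f<t)$ is almost surely continuous. We have $\xi=\alpha-G(\widehat t)$.

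Generate the held-out sample by drawing $m$ clean points and independently replacing each with probability $\delta_i$. Let $N_Q$ be the number of replacements. The values of $G\circ\widehat f$ at the original clean points are independent uniforms, independent of $N_Q$. Denote their order statistics by $V_{(l)}$, with $V_{(l)}=0$ for $l\le0$ and $V_{(l)}=1$ for $l>m$. Then
$$V_{(r-N_Q)}\le G(\widehat t)\le V_{(r+N_Q)} .$$
Each spacing has mean $1/(m+1)$, so
$$\mathbb E|G(\widehat t)-V_{(r)}|\le\frac{2\,\mathbb EN_Q}{m+1}\le2\delta_i .$$
The same bound holds for the second moment, because the difference is at most one. Finally,
$$0\le\alpha-\mathbb EV_{(r)}\le\delta_i+\frac1{m+1},\qquad \operatorname{Var}V_{(r)}\le\frac1{m+1}.$$
These bounds and $m+1\ge n_i/2$ prove the lemma. ∎

### A.4 Proof of Lemma 4.3

Put $\Delta=|t-t_\star|$. On $C\triangle C_\star$ we have $|f-t_\star|\le|\widehat f-f|+\Delta$. At each such point, $|f-t_\star|$ is therefore at most $2|\widehat f-f|$ or at most $2\Delta$. Assumption 3.2(a) gives
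$$H(C)\le2W+4B\Delta^2 .$$

It remains to bound $\Delta$, which we may assume is positive. Let $s=\min\{\Delta/2,1/B\}$. Since $\Delta\le B^2+1$, we have $\Delta\lesssim s$.

Suppose first that $t<t_\star$. By Assumption 3.2(b), the set $C'=\{f\ge t_\star-s\}$ has coverage at least $1-\alpha+s/B$. On $C'\setminus C$,
$$|\widehat f-f|\ge f-t_\star+2s\ge\max\{s,|f-t_\star|\}.$$
Thus $P_0(C'\setminus C)\le B^2W/s$, and $\xi(C)\ge s/B-B^2W/s$.

If $t>t_\star$, take $C'=\{f>t_\star+s\}$, whose coverage is at most $1-\alpha-s/B$. On $C\setminus C'$,
$$|\widehat f-f|\ge t_\star+2s-f\ge\max\{s,|f-t_\star|\}.$$
Thus $\xi(C)\le-s/B+B^2W/s$.

In both cases $s^2\le Bs|\xi(C)|+B^3W$, which implies $s^2\le B^2\xi(C)^2+2B^3W$. ∎

### A.5 Proof of Proposition 4.1

The lower bounds use the following observation. For probability laws $P,P'$ and $\delta>0$,
$$
(1-\delta)P'\le P\quad\Longrightarrow\quad P=(1-\delta)P'+\delta Q\ \text{ for some probability law }Q. \tag{5}
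$$

**Step 1: the family.** Let $P^g$ have density $g(y)=3/2-y$ on $\mathcal X\times\mathcal Y$. Define $y_\alpha$ by $\int_0^{y_\alpha}g=1-\alpha$, and put
$$t_g=g(y_\alpha),\qquad c_0=\min\{1/4,\ y_\alpha,\ 1-y_\alpha\}.$$

Fix a smooth function $0\le\phi\le1$ with compact support in $(0,1)^d\times(-1/2,1/2)$ that equals one on $[1/4,3/4]^d\times[-1/4,1/4]$. Let $a=c_1h^\beta$, where $c_1\le1/24$ is a small constant depending only on $\alpha,\beta,d$. For a dyadic cube $I\subset\mathcal X$ of side $h$ with lower corner $x_I$, define
$$\phi_I(x,y)=a\,\phi\Big(\frac{x-x_I}{h},\frac{y-y_\alpha}{h}\Big).$$

Choose $N$ disjoint blocks of $M$ cubes each. An index $\omega=(\omega_1,\dots,\omega_N)$ selects one cube from each block. Let $P_\omega$ have density
$$
p_\omega=\frac{g-\sum_{l}\phi_{\omega_l}}{1-\zeta},\qquad \zeta=Nah^D\!\int\phi\le\min\{a,\ Nh^{\beta+D}\}.
$$

**Step 2: membership in $\mathcal P$.** The dips have disjoint supports and height $O(h^\beta)$, so the Hölder norm of $p_\omega$ is bounded by a constant. Its covariate density is at least $1/2$. Its conditional density is
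$$f_\omega=\frac{g-\sum_l\phi_{\omega_l}}{1-\eta(x)},\qquad \eta(x)=\sum_l\int\phi_{\omega_l}(x,y)\,dy\le ah .$$
For small $c_1$, using $\beta\ge1$,
$$\|f_\omega-g\|_\infty\le2a,\qquad \tfrac14\le f_\omega\le2,\qquad -2\le\partial_yf_\omega\le-\tfrac12 .$$

The law of $f_\omega(Z)$ under $P_\omega$ is continuous. It does not depend on $\omega$, since changing $\omega$ only permutes cubes. Hence there is a common level $t$ with $P_\omega(f_\omega<t)=\alpha$.

Because $\operatorname{TV}(P_\omega,P^g)\le\zeta\le a$ and $g\ge1/2$,
$$P_\omega(f_\omega<t_g+5a)\ge P^g(g<t_g+3a)-a>\alpha .$$
Likewise $P_\omega(f_\omega<t_g-5a)<\alpha$. Therefore $|t-t_g|\le5a$.

As $7a\le c_0/2$, the range of each $f_\omega(x,\cdot)$ contains $[t-c_0/2,\,t+c_0/2]$. The slope bounds show that the band in Assumption 3.2(a) has length at most $4s$. They also show that each band in part (b) has mass at least $s/8$ for $s\le c_0/2$. Thus $P_\omega\in\mathcal P$.

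**Step 3: a good score locates the dips.** Put $y_t=3/2-t$. For each cube $I$, let $I'$ be the concentric cube with half its side, and define the strip
$$T_I=I'\times[y_t-a/8,\ y_t-a/16].$$
All strips have the same volume $v\asymp h^{\beta+d}$. Since $|y_t-y_\alpha|\le5a$ and $6a\le h/4$, we have $\phi_I=a$ on $T_I$. Consequently, on $T_I$:

- if $I$ is not selected, then $f_\omega=g\ge t+a/16$;
- if $I$ is selected, then $f_\omega=g-a+\eta f_\omega\le t-7a/8+2ah\le t-a/16$.

Given a score $R$, let $\mu_I$ be the smallest $q$ for which $\{R\le q\}$ contains at least half the volume of $T_I$. Let $\widehat\omega_l$ be a cube that maximizes $\mu_I$ in block $l$.

Suppose that $\widehat\omega_l\ne\omega_l$, and take any threshold $q$. If $q\ge\mu_{\omega_l}$, then $\{R\le q\}$ contains half of $T_{\omega_l}$, which lies outside the oracle. Otherwise $q<\mu_{\widehat\omega_l}$, and the set misses half of $T_{\widehat\omega_l}$, which lies inside the oracle. Since $\nu$ has density at least $1/2$,
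$$
H(\{R\le q\})\ge\frac{av}{64}\,\#\{l:\widehat\omega_l\ne\omega_l\}\qquad\text{for all }q. \tag{6}
$$
The decoder $\widehat\omega$ depends only on $R$. An unrestricted procedure is covered by taking $R=1-\mathbf 1_{\widehat C}$ and $q=0$. In both parts of the proposition, $R$ thus depends only on blind samples and independent randomness.

**Step 4: blind samples cannot locate the dips.** If $Nh^{\beta+D}\le\delta_j$, then $(1-\delta_j)p_\omega\le g$. By (5), we can choose $Q_j$ so that sample $j$ is drawn from $P^g$ for every $\omega$. For any other sample, choose $Q_j=P_\omega$.

If $\omega$ and $\omega'$ differ in one block, then
$$\operatorname{KL}(P_\omega,P_{\omega'})\le\int\frac{(p_\omega-p_{\omega'})^2}{p_{\omega'}}\lesssim c_1^2h^{2\beta+D},$$
with a constant that does not depend on $c_1$. For small $c_1$, the divergence between the corresponding joint laws of the blind samples is therefore at most $\frac14\log M$.

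Fano's inequality states that any test among $M$ laws with pairwise divergences at most $\gamma$ has average error at least $1-(\gamma+\log2)/\log M$. Draw $\omega$ uniformly and condition on its coordinates outside block $l$. Since $M\ge4$, we obtain $\mathbb P(\widehat\omega_l\ne\omega_l)\ge1/4$.

By (6), some $\omega$ has $\mathbb EH(\widehat C)\gtrsim Nh^{2\beta+d}$. Validity gives $\mathbb E\xi(\widehat C)\ge0$, and (1) completes the proof. ∎

### A.6 Proof of Proposition 4.2

**Step 1: excess length.** We apply the change-of-measure argument of Chapman and Robbins (1951) to the coverage constraint. Put
$$u=\min_j\max\{\delta_j,1/n_j\}\in[b/2,\,1/2],$$
and define
$$dP'=(1+u\psi)\,dP_0,\qquad \psi=\mathbf 1_{C_\star^c}-\alpha .$$
This is a probability law, and $P'(C_\star)=1-\alpha-\alpha(1-\alpha)u$. It need not belong to $\mathcal P$, but validity applies to it.

Consider the experiment with clean law $P'$ and the following contamination. If $\delta_j\ge u$, then $(1-\delta_j)P'\le P_0$, and by (5) we can arrange that sample $j$ is drawn from $P_0$. Otherwise $n_j\le1/u$, and we let sample $j$ be drawn from $P'$.

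Let $\mathcal L$ be the likelihood ratio of this experiment to the one in the proposition, under which all expectations below are taken. Since $\int\psi^2dP_0\le1/4$,
$$\mathbb E(\mathcal L-1)^2\le(1+u^2/4)^{2/u}-1\le u .$$

Write $\pi=P_0(\widehat C\triangle C_\star)$ and $\xi'=P'(\widehat C)-P'(C_\star)$. Then $|\xi'|\le2\pi$ and $\xi'\le\xi(\widehat C)+u\pi$. Validity under $P'$ and the Cauchy–Schwarz inequality give
$$
\alpha(1-\alpha)u\le\mathbb E[\mathcal L\xi']
\le\mathbb E\xi(\widehat C)+u\,\mathbb E\pi+2\sqrt{u\,\mathbb E\pi^2}
\le\mathbb E\xi(\widehat C)+3\sqrt{u\,\mathbb E\pi^2}.
$$

By Assumption 3.2(a), $\pi\le B^2(Bs+H(\widehat C)/s)$ for every $s>0$. Optimizing over $s$ gives $\pi^2\le4B^5H(\widehat C)$. Hence at least one of $\mathbb E\xi(\widehat C)$ and $\mathbb EH(\widehat C)$ is $\gtrsim u$. Both are nonnegative, so (1) proves the first assertion.

**Step 2: absolute deviation.** Now put $u=\min_j\max\{\delta_j,n_j^{-1/2}\}\in[b'/2,\,1]$. For $\lambda\in[1/2,1]$, the densities
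$$g_\lambda(y)=1+\lambda(1/2-y)$$
define members of $\mathcal P$ with the same measure $\nu$. The oracle length $\ell_\lambda$ solves $\ell+\lambda\ell(1-\ell)/2=1-\alpha$. It lies in $[y_\alpha,1-\alpha]$, and
$$\Big|\frac{d\ell_\lambda}{d\lambda}\Big|=\frac{\ell_\lambda(1-\ell_\lambda)}{2g_\lambda(\ell_\lambda)}\gtrsim1 .$$

Compare $g_1$ with $g_{1-u/2}$. Their oracle lengths differ by an amount $\gtrsim u$, and $|g_{1-u/2}/g_1-1|\le u/2$. Leave both samples clean under $g_1$. Under $g_{1-u/2}$, use (5) to make each sample with $\delta_j\ge u$ follow $g_1$, and leave the other samples clean.

Those other samples have $n_j\le u^{-2}$. The $\chi^2$ divergence between the two experiments is therefore at most $e^{1/2}-1<1$, and their total variation distance is at most $1/2$. Integrating the triangle inequality against the common part of the two laws shows that the two expected absolute deviations sum to at least
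$$\tfrac12|\ell_1-\ell_{1-u/2}|\gtrsim u .$$
This proves $\mathfrak A\gtrsim b'$. ∎

### A.7 Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1 and Corollary 4.1, with the calibration index chosen to attain $b$ or $b'$.

For the lower bounds, it suffices to obtain each summand separately. Proposition 4.2 supplies $b$ and $b'$, also for the restricted classes. Since $\mathfrak A\ge\mathfrak E$ and $\mathfrak A^{(j)}\ge\mathfrak E^{(j)}$, it remains to obtain the other terms for the excess length.

In each step below we specify a scale $\bar h\in(0,1]$ and apply Proposition 4.1 with the power of two $h\in(c_0\bar h/2,\ c_0\bar h]$. Note that $h^{-d}/4$ is a positive integer.

**Step 1: sampling terms.** Let $n=n_1+n_2$ for unrestricted procedures, and $n=n_j$ for source $j$. Take $\bar h=n^{-1/(2\beta+D)}$, $M=4$ and $N=h^{-d}/4$. The relevant samples are blind because $nh^{2\beta+D}\le1<\log4$. The resulting bound has order $S(n)$.

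**Step 2: single-source contamination.** If $\delta_j>0$, take $\bar h=\tau_j$, $M=4$ and $N=1$. Sample $j$ is blind because $h^{\beta+D}\le\delta_j$. Thus $\mathfrak E^{(j)}\gtrsim\tau_j^{2\beta+d}=\delta_j^\theta$.

**Step 3: the interaction term.** Suppose that $\delta_1>0$. Take $\bar h=\min\{\tau_1,h_\circ\}$ and
$$N=\min\big\{\lfloor\delta_1h^{-\beta-D}\rfloor,\ h^{-d}/4\big\},\qquad M=\lfloor h^{-d}/N\rfloor .$$
Then $N\ge1$, $M\ge4$ and $MN\le h^{-d}$. Sample 1 is blind by the choice of $N$.

If $h\le\sigma_2$, sample 2 is blind because $n_2h^{2\beta+D}\le1$. If $h>\sigma_2$, then
$$M+1\ge\frac{h^{-d}}N\ge\frac{h^{\beta+1}}{\delta_1}\ge\frac{\sigma_2^{\beta+1}}{\delta_1}.$$
It follows that $e^\Lambda\le e+M+1\le M^2$. Since $h\le c_0h_\circ$, we get $n_2h^{2\beta+D}\le c_0\Lambda\le\log M$, so sample 2 is again blind.

Proposition 4.1 now gives
$$\mathfrak E\gtrsim Nh^{2\beta+d}\gtrsim\min\{\delta_1\bar h^{\beta-1},\ \bar h^{2\beta}\}.$$
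The first entry is one of the first two entries of $\Gamma$, so it is at least $\Gamma$. If $\bar h=\tau_1$, the second entry is at least $\tau_1^{2\beta+d}=\delta_1^\theta\ge\Gamma$. If $\bar h=h_\circ$, it is at least $\sigma_2^{2\beta}=S(n_2)\ge\Gamma$. Hence $\mathfrak E\gtrsim\Gamma$. ∎
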